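# THE WORST-CASE COMPLEXITY OF SUBGRADIENT METHODS FOR CONTACT STRUCTURAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patriksson and Petersson maximize the stiffness of a structure in unilateral contact by a subgradient method that solves one linear design problem per iteration. We determine, up to one logarithmic factor, the best dimension-free guarantee for any method that learns the structure only through $N$ such problems. We assume nonnegative initial gaps, a reference design whose stiffness matrix has condition number at most $\kappa\ge2$, and that no design is more than $\Gamma>1$ times as stiff as the reference. With $\theta=\frac2\pi\arcsin\Gamma^{-1/2}$, and with constants depending on $\Gamma$ only, the best worst-case relative error is of order
$$\min\{1,\ (\kappa/N)^{1/2},\ (\kappa/N^{1+\theta})^{1/4}\}.$$

The lower bound holds for randomized methods, even if the whole stiffness matrix of every generated design is disclosed. It uses general positive semidefinite element matrices, rather than those of a finite-element mesh. It shows that the original method, suitably tuned, is optimal for this class when $\kappa\le N^{1-\theta}$. For shorter runs, the bound is attained within a factor $O(\log N)$ by adding a filtered damping force to the subgradient step.

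**Key words.** structural optimization, unilateral contact, subgradient method, oracle complexity, lower bounds

## 1. Introduction.

When the stiffness matrix of a structure is linear in the design, the stiffest design can be found by minimizing a convex, nondifferentiable function of the displacements alone. A subgradient of this function is obtained from a linear design problem, which places the material where the strain energy is largest.

Patriksson and Petersson [10, 11] built an algorithm on this observation. It combines projected subgradient steps of harmonic length with a simple average of the generated designs, and it allows both voids and contact. Its iterations are cheap but numerous. They report that the number of iterations grows about linearly with the number of elements, which on a regular plane mesh is also the order of the condition number $\kappa$ of the uniform design.

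We ask how far this count can be reduced by a method that uses the same information. The answer depends on a second parameter, a factor $\Gamma>1$ such that no design is more than $\Gamma$ times as stiff as a reference design. In the large sheet example of [10], half of the maximal volume is available, and one may take $\Gamma=2$. Put
$$\theta=\frac2\pi\arcsin\Gamma^{-1/2},\qquad \mathcal E(N,\kappa)=\begin{cases}(\kappa/N)^{1/2},&\kappa\le N^{1-\theta},\\ (\kappa/N^{1+\theta})^{1/4},&N^{1-\theta}\le\kappa\le N^{1+\theta},\\ 1,&N^{1+\theta}\le\kappa.\end{cases}\tag{1}$$
Consider all structures with these parameters and nonnegative gaps, of any size and with any positive semidefinite element matrices. We prove that the best relative error that can be guaranteed after $N$ linear design problems is $\mathcal E(N,\kappa)$. This holds up to constants depending on $\Gamma$ and, in the middle range only, a factor $\log N$. Equivalently, a small relative error $\varepsilon$ costs
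$$\min\{\kappa\varepsilon^{-2},\ (\kappa\varepsilon^{-4})^{1/(1+\theta)}\}$$
linear design problems, up to logarithmic factors. At fixed accuracy the dependence on $\kappa$ can therefore always be made sublinear. At high accuracy it must be linear, however close $\Gamma$ is to one.

The closest earlier results concern minimization in relative scale. Nesterov [9] and Richtárik [12], who count truss design among their applications, give subgradient schemes that in our terms need about $\kappa\varepsilon^{-2}$ steps. They obtain faster schemes by smoothing, which requires more information. The classical lower bounds are due to Nemirovski and Yudin [8]. Goujaud, Taylor and Dieuleveut [3] adapt them to convex functions with a quadratic upper bound, and Kornowski and Shamir [6] adapt them to matrix games with a one-sided oracle. These constructions rest on functions such as $\max_iu_i^2$, for which $\Gamma$ grows with the number of steps. We know of no earlier result that determines the joint dependence on $\kappa$ and $\varepsilon$ for fixed $\Gamma$.

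Several of our tools are borrowed. Yarotsky [13] uses power-law memory to obtain partial acceleration on stochastic quadratic problems. Analyzing an iteration as a linear filter coupled to a sector-bounded nonlinearity is a control-theoretic technique; see [7]. Our hard instances use the conditional bases of Babenko [1] and the angle estimate of Helson and Szegő [5]. The extension to randomized methods is a random rotation argument, as in [2].

## 2. Problem Statements.

### 2.1. The Design Optimization Problem.

We use the model of [10]. The admissible displacements and designs are
$$\mathcal U=\{u\in\Re^n\mid Cu\le g\},\qquad \mathcal H=\{h\in\Re^m\mid 1^Th=V,\ \underline h\le h\le\overline h\},\tag{2}$$
where $\underline h\ge0$. The stiffness matrix is $K(h)=\sum_ih_iK_i$, with each $K_i$ symmetric and positive semidefinite. For a load $f$, let
$$\Pi(u,h)=\tfrac12u^TK(h)u-f^Tu,\qquad \psi(u)=\max_{h\in\mathcal H}\Pi(u,h),\qquad \varphi(h)=\inf_{u\in\mathcal U}\Pi(u,h).$$
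The problem is to find a saddle point of $\Pi$ on $\mathcal U\times\mathcal H$. The saddle value is $\Pi^*=\min_{\mathcal U}\psi=\max_{\mathcal H}\varphi$.

The *linear design problem* at $u\in\Re^n$ is the continuous knapsack problem
$$\max_{h\in\mathcal H}\ u^TK(h)u.\tag{3}$$
We denote the solution returned for (3) by $h[u]$, and put
$$G(u)=K(h[u])u,\qquad S(u)=\tfrac12u^TG(u).$$
Then $\psi(u)=S(u)-f^Tu$, and $G(u)-f$ is a subgradient of $\psi$ at $u$.

### 2.2. The Complexity Problem.

Fix $\Gamma>1$ and $\kappa\ge2$. The class $\mathcal P(\Gamma,\kappa)$ consists of the above problems, of any size, that have $g\ge0$ and a reference design $h^0\in\mathcal H$ whose matrix $A=K(h^0)$ satisfies
$$\mu I\preceq A\preceq LI,\quad L=\kappa\mu>0,\qquad K(h)\preceq\Gamma A\quad\forall h\in\mathcal H.\tag{4}$$

A *method* is given $f,\mathcal U,\mathcal H,h^0,\Gamma,\mu$ and $L$, but not the matrices $K_i$. In one *call* it chooses any $u\in\Re^n$ and receives $h[u]$ and the matrix $K(h[u])$. All other computation is free. A method may thus use cutting planes, solve equilibrium problems for averaged designs, or optimize over the convex hull of the designs generated.

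The *relative error* of an output $\hat u\in\mathcal U$ is $(\psi(\hat u)-\Pi^*)/|\Pi^*|$, when $\Pi^*\ne0$. Our algorithms use only $h[u]$ and $G(u)$, and they work however ties in (3) are broken.

We write $X\lesssim Y$ if $X\le cY$ for a constant $c$ that depends on $\Gamma$ only. The Euclidean norm is $|\cdot|$. We also put
$$\gamma=\Gamma^{-1/2}=\sin(\pi\theta/2),\qquad \|x\|^2=\gamma^{-1}x^TAx,\qquad \|y\|_*^2=\gamma\,y^TA^{-1}y.$$
The last two norms are dual to each other. For $K=K(h[x])$ we have $x^TAx\le x^TKx\le\Gamma x^TAx$ and $KA^{-1}K\preceq\Gamma K$. Hence
$$\gamma\max\{\|x\|^2,\|G(x)\|_*^2\}\le x^TG(x)=2S(x)\le\gamma^{-1}\|x\|^2.\tag{5}$$

Since $0\in\mathcal U$, we have $\Pi^*\le0$, and we write $P=|\Pi^*|$. For $u\in\mathcal U$, both $\Pi^*\le\psi(u)$ and $\Pi^*\le\psi(u/2)=\psi(u)/2-S(u)/4$ hold. Therefore
$$f^Tu\le S(u)+P,\qquad S(u)\le2(\psi(u)-\Pi^*)+2P,\qquad u\in\mathcal U.\tag{6}$$

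## 3. Iterative algorithms for the saddle problem.

### 3.1. Motivation.

If $A$ were known, one could precondition with it. Mechanically, this means resisting the motion of the iterates by a viscous force proportional to $A$ times their velocity.

A method has only $G$, which is nonlinear and in general discontinuous. By (5), however, $G(x)$ lies within the angle $\arccos\gamma$ of $Ax$ in the dual norm. We shall filter the displacement history, apply $G$, and filter again. The resulting force still dissipates energy if the two filters together shift the phase by less than the remaining angle, $\arcsin\gamma=\pi\theta/2$. This is the source of the exponent in (1).

### 3.2. A bound on the duality gap.

Both algorithms are analyzed through the following lemma.

**LEMMA 3.1.** *Let $u^1,\dots,u^N\in\mathcal U$ and $0<\eta\le1/4$. Suppose that*
$$\frac1N\sum_{k=1}^N(G(u^k)-f)^T(u^k-v)\le\eta\Big(\frac1N\sum_{k=1}^NS(u^k)+v^TAv+P\Big)\qquad\forall v\in\mathcal U.\tag{7}$$
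*Let $\hat u$ be an iterate with the least value of $\psi$, and let*
$$h(N)=\frac1N\sum_{k=1}^Nh[u^k],\qquad \hat h=\frac{h(N)+2\eta h^0}{1+2\eta}.$$
*Then $\psi(\hat u)-\varphi(\hat h)\le21\eta P$.*

*Proof.* Put $\Delta=\frac1N\sum_k\psi(u^k)-\Pi^*\ge0$. Convexity gives
$$\Pi(v,h[u^k])\ge\psi(u^k)+(G(u^k)-f)^T(v-u^k).$$
Averaging, and using (7) and (6), we obtain
$$\Pi(v,h(N))+\eta v^TAv\ge\Pi^*+\Delta/2-3\eta P\qquad\forall v\in\mathcal U.$$
If $v$ minimizes $\psi$ on $\mathcal U$, then $\Pi(v,h(N))\le\Pi^*$ and $v^TAv\le2S(v)\le4P$. Hence $\psi(\hat u)-\Pi^*\le\Delta\le14\eta P$.

Next let $u\in\mathcal U$ be arbitrary, and take $v=u/(1+2\eta)\in\mathcal U$. Then
$$\Pi(u,\hat h)=(1+2\eta)\big(\Pi(v,h(N))+\eta v^TAv\big)\ge-(1+2\eta)(1+3\eta)P\ge\Pi^*-7\eta P.\qquad\square$$

The pair $(0,h^0)$, which requires no calls, has a gap of at most $\Gamma P$. Indeed, $\Pi(u,h^0)\ge\Gamma\psi(u/\Gamma)\ge\Gamma\Pi^*$ for $u\in\mathcal U$.

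### 3.3. The subgradient algorithm.

The iteration of [10], started at $u^1=0$, is
$$u^{k+1}=P_{\mathcal U}\Big(u^k-\frac{G(u^k)-f}{a+bk}\Big),\qquad k=1,2,\dots,\tag{8}$$
where $P_{\mathcal U}$ is the Euclidean projection. The next rate is the standard one for subgradient methods (cf. [9, 12]). We verify it for these step lengths and in the presence of contact.

**THEOREM 3.2.** (Rate of the original scheme) *Consider a problem in $\mathcal P(\Gamma,\kappa)$. Let $\varepsilon=(\kappa/N)^{1/2}\le1/(12\Gamma)$, $a=2\Gamma L/\varepsilon$ and $b=\mu\varepsilon$. Then the iterates (8) satisfy (7) with $\eta=3\Gamma\varepsilon$.*

*Proof.* For $v\in\mathcal U$, the characterization of the projection gives
$$(G(u^k)-f)^T(u^{k+1}-v)\le\frac{a+bk}2\big(|u^k-v|^2-|u^{k+1}-v|^2-|u^{k+1}-u^k|^2\big).$$
Add $(G(u^k)-f)^T(u^k-u^{k+1})$ to both sides, apply Young's inequality to the part containing $G(u^k)$, and sum. Then $N$ times the left-hand side of (7) is at most
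$$\frac a2|v|^2-\frac a2|u^{N+1}-v|^2+\frac b2\sum_{k=1}^N|u^k-v|^2+\frac1{2a}\sum_{k=1}^N|G(u^k)|^2+f^Tu^{N+1}.$$
By (4), (6) and $a\ge2\Gamma L$,
$$f^Tu^{N+1}\le P+\frac a2\big(|u^{N+1}-v|^2+|v|^2\big).$$
Moreover, $|G(u)|^2\le2\Gamma LS(u)$ and $\mu|u|^2\le u^TAu\le2S(u)$. Since $a/(N\mu)=2\Gamma\varepsilon$ and $1/N\le\varepsilon$, the left-hand side of (7) is at most
$$\varepsilon\Big(\frac5{2N}\sum_kS(u^k)+(2\Gamma+1)v^TAv+P\Big).\qquad\square$$

### 3.4. A family of filters.

For real $r\ge1$, let $p_r(z)=1+(r-1)(1-z)$. Its real part is at least one on the closed unit disc, so its principal powers are analytic in a neighborhood of the disc. For
$$1\le\ell\le M,\qquad 0<\sigma\le\tfrac12\max\{\theta,1-\theta\}<\tfrac12,$$
define
$$\Phi=p_M^{\sigma}\,p_\ell^{-2\sigma},\qquad F=1/p_\ell,\qquad \beta=(\ell/M)^\sigma.\tag{9}$$
The Taylor coefficients of $\Phi$ and $F$ are real, and are denoted by $\Phi_j$ and $F_j$. In particular, $\Phi_0=M^\sigma\ell^{-2\sigma}$, and $F_j=\rho^j/\ell$ with $\rho=1-1/\ell$.

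Below, $\int$ is the mean over $z=e^{i\omega}$, $|\omega|\le\pi$. For a scalar sequence $y$ we write $\hat y(z)=\sum_jy_jz^j$.

**LEMMA 3.3.** *On the unit circle the following hold.*

(a) $|\arg\Phi^2|\le\pi\sigma$.

(b) $|\overline F-zF|\lesssim\beta|\Phi|$ *and* $\int|F/\Phi|^2\lesssim\beta^2/\ell$.

(c) $\max|p_\ell\Phi|^2+\ell^2\int|\Phi|^2\lesssim M^{2\sigma}\ell^{2-4\sigma}$.

(d) $\int|\Phi|^2|z+\dots+z^J|^2\lesssim J$ *for every integer* $J\ge M$.

*Proof.* By symmetry, let $0<\omega\le\pi$. The angle $\phi_r=-\arg p_r$ lies in $[0,\pi/2)$ and is nondecreasing in $r$. Hence $|\phi_M-2\phi_\ell|\le\phi_M<\pi/2$, which gives (a).

Since $|p_r|^2=1+r(r-1)|1-z|^2$, the modulus $|p_r|$ is within absolute constant factors of $\max\{1,r\omega\}$. With $s=\ell\omega$, it follows that
$$|\Phi|\gtrsim\beta^{-1}\min\{s,1/s\}^\sigma,\qquad |\overline F-zF|=\frac{(2\ell-1)|1-z|}{|p_\ell|^2}\lesssim\min\{s,1/s\}.$$
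This proves the first part of (b). The second follows from
$$\int|F/\Phi|^2\lesssim\frac{\beta^2}\ell\Big(\int_0^1s^{-2\sigma}ds+\int_1^\infty s^{2\sigma-2}ds\Big).$$

For (c), use $|p_\ell\Phi|=|p_M|^\sigma|p_\ell|^{1-2\sigma}$ and $|\Phi|\lesssim(M/\ell)^\sigma(\ell\omega)^{-\sigma}$. In (d), the integrand is $\lesssim J^2\max\{1,J\omega\}^{2\sigma-2}$. All the integrals converge because $\sigma<1/2$. $\square$

For a function $R$ analytic near the closed disc, let $T_R$ be the lower triangular $N\times N$ Toeplitz matrix of its Taylor coefficients. Note that $T_RT_{R'}=T_{RR'}$.

**LEMMA 3.4.** *Let $M=N$ and $w\in\Re^N$. Put $u_k=\sum_{j=0}^{k-2}F_jw_{k-1-j}$ for $1\le k\le N+1$, and $u=(u_1,\dots,u_N)$. Then*
$$|\cos(\pi\sigma)T_\Phi^Tw-T_\Phi w|\le\sin(\pi\sigma)\,|T_\Phi w|,\tag{10}$$
$$|T_F^Tw-u|^2+\ell u_{N+1}^2\lesssim\beta^2|T_\Phi w|^2,\tag{11}$$
$$|T_\Phi^T1|^2\lesssim N,\qquad |T_F^T1-1|^2\le\ell\le\beta^2N.\tag{12}$$

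*Proof.* Let $W=\int|\Phi|^2|\hat w|^2$. By Parseval's identity, both $|T_\Phi w|^2$ and $|T_\Phi^Tw|^2$ are at most $W$. By Lemma 3.3(a),
$$(T_\Phi^Tw)^TT_\Phi w=w^TT_{\Phi^2}w=\int\operatorname{Re}(\Phi^2)|\hat w|^2\ge\cos(\pi\sigma)W.$$
The square of the left-hand side of (10) is therefore at most
$$|T_\Phi w|^2-\cos^2(\pi\sigma)W\le\sin^2(\pi\sigma)|T_\Phi w|^2.$$

To prove (11), extend $w$ to the square-summable sequence with transform $\widehat{T_\Phi w}/\Phi$. This does not change $w_1,\dots,w_N$, because $T_{1/\Phi}T_\Phi=I$. Let $q$ and $u$ be the sequences with transforms $\overline F\hat w$ and $zF\hat w$. The second of these extends the given $u_k$. For $1\le k\le N$,
$$(T_F^Tw)_k=q_k-\rho^{N+1-k}q_{N+1}.$$
The first part of Lemma 3.3(b) gives $\sum_k(q_k-u_k)^2\lesssim\beta^2|T_\Phi w|^2$. The second part and the Cauchy–Schwarz inequality give
$$q_{N+1}^2+u_{N+1}^2\lesssim\beta^2\ell^{-1}|T_\Phi w|^2.$$
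Since $\sum_{j\ge1}\rho^{2j}\le\ell$, we obtain (11).

Finally, (12) follows from Lemma 3.3(d), the identity $(T_F^T1)_k=1-\rho^{N+1-k}$, and $2\sigma<1$. $\square$

Working in orthonormal coordinates, we see that Lemma 3.4 also holds for sequences of vectors measured in the norm $\|\cdot\|$.

### 3.5. The damped subgradient algorithm.

Suppose that $N^{1-\theta}\le\kappa\le N^{1+\theta}$. Use the filters (9) with $M=N$, and with $\ell$ and $\sigma$ given by
$$N^{1-\theta}\ell^{2\theta}=\kappa,\qquad \sigma=\frac\theta2\Big(1-\frac1{2+\log N}\Big).\tag{13}$$
Then $1\le\ell\le N$. Set
$$\delta=\gamma-\sin(\pi\sigma),\qquad \alpha=\frac{\gamma\delta\cos(\pi\sigma)}{10\,\beta\,\Phi_0^2L}.$$
Start from $u^0=w^0=0$, and for $k=1,\dots,N$ compute
$$\begin{aligned}u^k&=u^{k-1}+(w^{k-1}-u^{k-1})/\ell,\\ x^k&=\Phi_0w^{k-1}+\sum_{j=1}^{k-1}\Phi_jw^{k-j},\\ w^k&=P_{\mathcal U}\Big(w^{k-1}-\alpha\Big[\sum_{j=0}^{k-1}F_jG(u^{k-j})-f+\beta\sum_{j=0}^{k-1}\Phi_jG(x^{k-j})\Big]\Big).\end{aligned}\tag{14}$$
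The last sum is the damping force. Each iteration makes two calls and one projection. The points $u^k$ and $w^k$ lie in $\mathcal U$, while $x^k$ need not.

**THEOREM 3.5.** (Rate of the damped scheme) *There is a constant $c_0$, depending on $\Gamma$ only, with the following property. Consider a problem in $\mathcal P(\Gamma,\kappa)$ with $N^{1-\theta}\le\kappa\le N^{1+\theta}$. If*
$$\eta=c_0(2+\log N)\,\mathcal E(N,\kappa)\le1/4,$$
*then the iterates $u^k$ of (14) satisfy (7).*

*Proof.* Since $\theta-2\sigma=\theta/(2+\log N)$, we have $N^{\theta-2\sigma}\le e$. Also, $\mathcal E(N,\kappa)=(\ell/N)^{\theta/2}$. Hence
$$\delta\gtrsim\frac1{2+\log N},\qquad \beta\lesssim\mathcal E(N,\kappa),\qquad \frac{\kappa\Phi_0^2}N=\Big(\frac{\ell^2}N\Big)^{\theta-2\sigma}\le e.\tag{15}$$

In this proof, $\langle y,x\rangle=\frac1N\sum_{k=1}^N(y^k)^Tx^k$. Norms of sequences are root mean squares over $k=1,\dots,N$, and a vector is identified with a constant sequence. Put
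$$r^k=G(u^k),\qquad y^k=G(x^k),\qquad d^k=w^k-w^{k-1},\qquad \tilde x=T_\Phi w=x+\Phi_0d.$$
Fix $v\in\mathcal U$. Summing the projection inequalities, as in Theorem 3.2, gives
$$\langle T_Fr-f+\beta T_\Phi y,\ w-v\rangle\le\frac{|v|^2}{2\alpha N}-\frac{|d|^2}{2\alpha}.\tag{16}$$
We bound the three terms on the left from below. The letter $c$ denotes constants that depend on $\Gamma$ only.

*The elastic force.* By (11) and (12),
$$\langle T_Fr,w-v\rangle\ge\langle r,u-v\rangle-c\beta\|r\|_*(\|\tilde x\|+\|v\|).\tag{17}$$

*The load.* Define $u^{N+1}\in\mathcal U$ by the first line of (14). Then $\sum_{k=1}^N(w^k-u^k)=\ell u^{N+1}$. By (6), (5), (11) and $\ell/N\le\beta^2$,
$$-\langle f,w-v\rangle=-\langle f,u-v\rangle-\frac\ell Nf^Tu^{N+1}\ge-\langle f,u-v\rangle-c\beta^2\|\tilde x\|^2-\beta^2P.\tag{18}$$

*The damping force.* Let $\Delta=\Phi_0\|d\|$. By (5), $\langle y,x\rangle\ge\frac\gamma2(\|x\|^2+\|y\|_*^2)$. Together with (10), this yields
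$$\begin{aligned}\cos(\pi\sigma)\langle T_\Phi y,w\rangle&\ge\langle y,\tilde x\rangle-\sin(\pi\sigma)\|y\|_*\|\tilde x\|\\&\ge\frac\delta2(\|x\|^2+\|y\|_*^2)-2\Delta\|y\|_*\\&\ge\frac\delta4(\|\tilde x\|^2+\|y\|_*^2)-\frac5\delta\Delta^2.\end{aligned}$$
The last step uses Young's inequality, $\|\tilde x\|^2\le2\|x\|^2+2\Delta^2$, and $\delta\le1$. Now $\Delta^2\le\Phi_0^2L|d|^2/\gamma$. The choice of $\alpha$ and (12) therefore give
$$\beta\langle T_\Phi y,w-v\rangle\ge\frac{\beta\delta}4(\|\tilde x\|^2+\|y\|_*^2)-\frac{|d|^2}{2\alpha}-c\beta\|y\|_*\|v\|.\tag{19}$$

Insert (17)–(19) in (16). The terms containing $d$ cancel, and we obtain
$$\begin{aligned}\langle r-f,u-v\rangle\le{}&c\beta\big(\|r\|_*\|\tilde x\|+\|r\|_*\|v\|+\|y\|_*\|v\|\big)+c\beta^2\|\tilde x\|^2\\&-\frac{\beta\delta}4(\|\tilde x\|^2+\|y\|_*^2)+\beta^2P+\frac{|v|^2}{2\alpha N}.\end{aligned}$$
By (15) and $\eta\le1/4$, we have $c\beta\le\delta/8$ when $c_0$ is large. Young's inequality then eliminates $\tilde x$ and $y$. By (15) we also have $1/(\alpha N\mu)\lesssim\beta/\delta$. Thus
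$$\langle r-f,u-v\rangle\lesssim\frac\beta\delta\big(\|r\|_*^2+\|v\|^2+P\big).$$
Finally, $\|r\|_*^2\lesssim\frac1N\sum_kS(u^k)$ by (5), and $\beta/\delta\lesssim(2+\log N)\mathcal E(N,\kappa)$ by (15). This gives (7) for large $c_0$. $\square$

**REMARK 3.6.** The convolutions in (14) can be evaluated online in $O(nN\log^2N)$ operations in total [4]. This requires storing the history of the iterates, so the linear storage of (8) is lost. $\square$

## 4. A lower bound for all methods.

We construct a structure that discloses one new direction per call. It has two families of elements. The first consists of truncations of an ill-conditioned reference matrix, and it hides that matrix from the method. The second is of Nemirovski–Yudin type, and it prevents progress beyond a fixed level until $N+1$ directions are known.

### 4.1. A chain of quadratic forms.

Let $N\ge1$, $J=2N$ and $1\le\ell\le M\le N$. We now use the filters (9) with the complementary order
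$$\sigma=(1-\theta)/2,\qquad\text{so that}\qquad \cos(\pi\sigma)=\gamma.$$
For $v\in\Re^J$, put $v_{J+1}=0$ and $y_j=\ell v_j-(\ell-1)v_{j+1}$, $j=1,\dots,J$. Define
$$Q_t(v)=\int|\Phi|^2\Big|\sum_{j=1}^ty_jz^j\Big|^2\quad(0\le t\le J),\qquad Q=Q_J,\qquad B=\int|F/\Phi|^2.$$

**LEMMA 4.1.** *The forms $Q_t$ have the following properties.*

(a) *$Q_t(v)$ depends on $v_1,\dots,v_{t+1}$ only. If $v_j=0$ for all $j>t$, then $Q_{t'}(v)=Q_t(v)$ for all $t'\ge t$.*

(b) $Q_t\le\Gamma Q$.

(c) $Q(v)\lesssim M^{1-\theta}\ell^{2\theta}|v|^2$.

(d) *$v_j^2\le BQ(v)$ for all $j$, and $B\lesssim M^{\theta-1}\ell^{-\theta}$.*

(e) *There is a vector $v^\circ$ with $|v^\circ|^2+Q(v^\circ)\lesssim N$ and $v_j^\circ\ge1/2$ for $j\le N+1$.*

*Proof.* Part (a) follows from the definition.

Part (b) is the Helson–Szegő estimate [5], whose short proof we include. Let $\|y\|_\Phi^2=\int|\Phi|^2|\hat y|^2$. Split $y=y'+y''$, with $y'$ supported on $j\le t$ and $y''$ on $j>t$. Since $\Phi^2\hat y''$ contains only powers of $z$ greater than $t$, we have $\int\Phi^2\hat y''\overline{\hat y'}=0$. By Lemma 3.3(a),
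$$\big||\Phi|^2-\cos(\pi\sigma)\Phi^2\big|\le\sin(\pi\sigma)|\Phi|^2.$$
Consequently
$$\Big|\int|\Phi|^2\hat y''\overline{\hat y'}\Big|\le\sin(\pi\sigma)\|y'\|_\Phi\|y''\|_\Phi.$$
Expanding $\|y'+y''\|_\Phi^2$ now gives $\|y\|_\Phi^2\ge\cos^2(\pi\sigma)\|y'\|_\Phi^2$, which is (b).

Part (c) follows from Lemma 3.3(c), because $\hat y=\overline{p_\ell}\,\hat v+(\ell-1)v_1$ on the circle.

For (d), note that
$$v_j=\sum_{i\ge j}F_{i-j}y_i=\int\hat y\,\overline{z^jF}.$$
Apply the Cauchy–Schwarz inequality and Lemma 3.3(b).

For (e), take $v_j^\circ=1-\rho^{J+1-j}$, for which $y=(1,\dots,1)$. Lemma 3.3(d) gives $Q(v^\circ)\lesssim J$, and $|v^\circ|^2\le J$. For $j\le N+1$ we have $\rho^{J+1-j}\le(1-1/\ell)^\ell<1/2$. $\square$

### 4.2. The structure.

There are no contact constraints. Write $u=(s,x)\in\Re\times\Re^{n-1}$, and choose the load so that $f^Tu=s$. Let $Z=(z_1,\dots,z_J)$ be an $(n-1)\times J$ matrix with orthonormal columns. With $q=((\Gamma^{1/4}-1)/(2B))^{1/2}$, define the positive semidefinite forms
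$$\begin{aligned}E_t(u)&=s^2+\tfrac12|x|^2+\tfrac12Q_t(Z^Tx),&&t=0,\dots,J,\\ E'_t(u)&=\Gamma^{1/2}\big(s-q\,z_{t+1}^Tx\big)^2,&&t=0,\dots,N.\end{aligned}\tag{20}$$
We call $t$ the *level* of $E_t$ and $E'_t$. A form of level $t$ involves no column of $Z$ beyond $z_{t+1}$. None of the parameters chosen below depends on $n$ or $Z$.

*Choice of $M$ and $\ell$.* By Lemma 4.1(c), there is a constant $c_1\ge1$, depending on $\Gamma$ only, such that $E_J(u)\le\frac12c_1M^{1-\theta}\ell^{2\theta}|u|^2$. Put
$$\kappa'=\min\{\max\{1,\kappa/c_1\},\ N^{1+\theta}\}.$$
Solve $M^{1-\theta}\ell^{2\theta}=\kappa'$, taking $\ell=1$ if $\kappa'\le N^{1-\theta}$, and $M=N$ otherwise. Then $1\le\ell\le M\le N$, and
$$\tfrac12|u|^2\le E_J(u)\le\tfrac\kappa2|u|^2.\tag{21}$$
(If $\kappa'=1$, then $M=\ell=1$ and $Q(v)=|v|^2$, so (21) holds because $\kappa\ge2$.) For either choice, Lemma 4.1(d) gives
$$(BN)^{-1/2}\gtrsim\Big(\frac{M^{1-\theta}\ell^\theta}N\Big)^{1/2}=\mathcal E(N,\kappa')\gtrsim\mathcal E(N,\kappa).\tag{22}$$

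*Comparison with $E_J$.* Lemma 4.1(b) and (21) give the first of the following inequalities. Lemma 4.1(d) and the Cauchy–Schwarz inequality give the second:
$$E_t\le\Big(\Gamma-\frac{\Gamma-1}\kappa\Big)E_J,\qquad E'_t\le\Gamma^{1/2}(1+2Bq^2)E_J=\Gamma^{3/4}E_J.\tag{23}$$

*A test displacement.* Let $u^\circ=(1,\tau N^{-1/2}Zv^\circ)$ and $e_j=q\tau N^{-1/2}v^\circ_j$. By Lemma 4.1(b), (d) and (e), we can fix $\tau>0$, depending on $\Gamma$ only, so that $E_t(u^\circ)\le\Gamma^{1/4}$ for all $t$ and $e_j\le1$ for all $j$.

By (22), $e_j\gtrsim\mathcal E(N,\kappa)$ for $j\le N+1$. Also, $E'_t(u^\circ)=\Gamma^{1/2}(1-e_{t+1})^2$. Hence there is a constant $c_2\in(0,1/2)$, depending on $\Gamma$ only, such that all the forms (20) are at most $\Gamma^{1/2}(1-2\varepsilon)$ at $u^\circ$, where
$$\varepsilon=c_2\,\mathcal E(N,\kappa).$$

*The elements.* Let the $K_i$ be the matrices of the $m=3N+2$ forms $\lambda^{J-t}E_t$ and $\lambda^{J-t}E'_t$, listed in order of increasing level. Choose $\lambda>1$ so close to one that each of these forms is at most $\Gamma E_J$, which is possible by (23), and that $\lambda^J(1-2\varepsilon)\le1-\varepsilon$.

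Let $\mathcal H$ be the unit simplex, and let $h^0$ be the vertex corresponding to $E_J$. Problem (3) returns its first optimal vertex. By (21), the instance belongs to $\mathcal P(\Gamma,\kappa)$, with $\mu=1/2$.

We have $2S(u^\circ)\le\Gamma^{1/2}(1-\varepsilon)$ and $f^Tu^\circ=1$. Minimizing $\psi$ over the multiples of $u^\circ$ gives
$$\Pi^*\le-\frac1{2\Gamma^{1/2}(1-\varepsilon)}.\tag{24}$$

### 4.3. Propositions.

For $0\le t\le N$ and $\zeta>0$, call $u=(s,x)$ *$t$-confined* if $|z_j^Tx|\le\zeta|u|$ for all $j>t$.

**LEMMA 4.2.** *There is a $\zeta>0$, independent of $n$ and $Z$, for which the following hold.*

(a) *If $u$ is $t$-confined, then the element selected by $h[u]$ has level at most $t$.*

(b) *If $u$ is $N$-confined, then $\psi(u)-\Pi^*\ge\varepsilon|\Pi^*|$.*

*Proof.* Put $\nu=\lambda^{-J}(1-\lambda^{-1})/4$. Suppose first that $z_j^Tx=0$ for all $j>t$. By Lemma 4.1(a) and (20), every form of level above $t$ then agrees at $u$ with the form of level $t$ in the same family. Moreover, $E'_t(u)=\Gamma^{1/2}s^2$.

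The differences in question are finitely many fixed quadratic forms in $(s,Z^Tx)$. For small $\zeta$, they are therefore at most $\nu|u|^2$ in absolute value at every $t$-confined $u$.

Let $u\ne0$ be $t$-confined. Every element of level above $t$ then satisfies
$$u^TK_iu\le2S(u)/\lambda+\lambda^J\nu|u|^2<2S(u),$$
because $2S(u)\ge|u|^2/2$. Such an element is not selected. At $u=0$ the first element is selected, and it has level zero. This proves (a).

If $u$ is $N$-confined, then $2S(u)\ge\lambda E'_N(u)$ and $2S(u)\ge|u|^2/2$ give
$$2S(u)\ge E'_N(u)+(1-\lambda^{-1})|u|^2/2\ge\Gamma^{1/2}s^2.$$
Thus $\psi(u)\ge-1/(2\Gamma^{1/2})\ge(1-\varepsilon)\Pi^*$, by (24). $\square$

**THEOREM 4.3.** (Lower bound) *Let $\Gamma>1$, $\kappa\ge2$ and $N\ge1$. For every method, possibly randomized, that makes at most $N$ calls, there is a problem in $\mathcal P(\Gamma,\kappa)$ without contact on which its relative error is at least $c_2\mathcal E(N,\kappa)$ with probability at least $9/10$. For a deterministic method, one may take $m=n=3N+2$.*

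*Proof.* We may assume that exactly $N$ calls are made. The data given to the method do not depend on $Z$.

Consider an auxiliary run in which call number $t+1$ is answered by the first maximizing element among those of level at most $t$. Denote the queries in this run by $u^1,\dots,u^N$ and the output by $u^{N+1}$, with $u^k=(s^k,x^k)$. By induction, $u^{t+1}$ is a function of $z_1,\dots,z_t$ and the random seed of the method.

Suppose that $u^{t+1}$ is $t$-confined for every $t=0,\dots,N$. By Lemma 4.2(a), the auxiliary run then coincides with the true run. By Lemma 4.2(b), its relative error is at least $\varepsilon$. It remains to choose $Z$.

For a deterministic method, choose the columns in order. Take $z_j$ orthogonal to $z_1,\dots,z_{j-1}$ and to $x^1,\dots,x^{\min\{j,N+1\}}$. These are at most $3N$ vectors, all already determined, so $n-1=3N+1$ suffices. Every $u^{t+1}$ is then $t$-confined.

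For a randomized method, choose $Z$ uniformly at random, independently of the seed. Given the seed and $z_1,\dots,z_t$, each $z_j$ with $j>t$ is uniform on the unit sphere of a space of dimension $n-1-t$. The conditional mean of $(z_j^Tx^{t+1})^2$ is thus at most $|u^{t+1}|^2/(n-1-N)$. By Markov's inequality, confinement fails for some $t$ with probability at most
$$\frac{(N+1)J}{\zeta^2(n-1-N)}.$$
This is below $1/10$ for large $n$. Hence, for some fixed $Z$, it fails with probability below $1/10$ over the seed. $\square$

Combining the two sides gives our main result.

**COROLLARY 4.4.** (Worst-case complexity) *Let $\Gamma>1$, $\kappa\ge2$ and $N\ge1$. Let $\varepsilon^*$ be the infimum of the relative errors that a method with $N$ calls can guarantee on $\mathcal P(\Gamma,\kappa)$, either deterministically or in expectation. Then*
$$\mathcal E(N,\kappa)\lesssim\varepsilon^*\lesssim(2+\log N)\,\mathcal E(N,\kappa).$$
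*The logarithm can be omitted when $\kappa\le N^{1-\theta}$ or $\kappa\ge N^{1+\theta}$. The same bounds hold for the relative duality gap $(\psi(\hat u)-\varphi(\hat h))/|\Pi^*|$.*

*Proof.* The lower bound is Theorem 4.3, and the gap is at least the error.

For the upper bound, combine Lemma 3.1 with Theorem 3.2 in the first range of (1), and with Theorem 3.5 in the second. In the third range, and whenever the relevant $\eta$ exceeds $1/4$, return $(0,h^0)$.

The damped scheme makes two calls per iteration. In the second range we therefore apply this rule with $\lfloor N/2\rfloor$ in place of $N$, which changes $\mathcal E$ by a bounded factor. $\square$

## 5. Examples.

### 5.1. Small Two-Spring Example.

No choice of $a\ge0$ and $b>0$ lets the iterates of (8) match those of (14). Take a single design with $K=\operatorname{diag}(\mu,L)$, the load $f=(\sqrt\mu,\sqrt L)^T$, and no contact. The relative error of $u^{k+1}$ is
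$$\tfrac12\big(R(\mu)^2+R(L)^2\big),\qquad R(t)=\prod_{j=1}^k\Big(1-\frac t{a+bj}\Big).$$

Suppose that this error is at most $1/8$. Then $|R(L)|\le1/2$, which forces $a+bk>L/2$. Hence $a+bj>jL/(2k)$ for $j\le k$. Also $|R(\mu)|\le1/2$, which forces $\sum_{j\le k}\mu/(a+bj)\ge1/2$. Together these give
$$k(1+\log k)\ge\kappa/4.$$
By Theorem 3.5, the damped scheme reaches the same accuracy on all of $\mathcal P(\Gamma,\kappa)$ in $O((\kappa\log^4\kappa)^{1/(1+\theta)})$ iterations.

### 5.2. Large Sheet Example.

Consider a sheet with zero lower bounds, a uniform upper bound, nonnegative gaps, and half of the maximal volume, as in [10, Sec. 4.3]. With the uniform design as reference, (4) holds for $\Gamma=2$, so $\theta=1/2$. On quasi-uniform meshes of a plane body clamped along part of its boundary, $\kappa=O(m)$.

Up to logarithmic factors, a relative duality gap $\varepsilon$ is then reached in
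$$O\big(\min\{m\,\varepsilon^{-2},\ m^{2/3}\varepsilon^{-8/3}\}\big)$$
iterations. Problem (3) and the projection take linear time for these structures [10]. By Remark 3.6, the total work at fixed accuracy is therefore $m^{5/3}$, up to logarithmic factors, against the roughly quadratic work observed in [10]. This is an asymptotic bound, and we have not tested (14) numerically.

### 5.3. Scope of the lower bound.

Theorem 4.3 concerns guarantees that are independent of the size of the structure. It does not exclude faster convergence once $N$ is much larger than $n$. Nor does it cover methods that assemble $K(h^0)$ directly and precondition with it, since they use information that (3) does not supply.

The hard instances have dense element matrices and a simplex as their design set. Whether (1) is also a lower bound for structures with a prescribed volume fraction remains open.

## REFERENCES

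[1] K. I. Babenko, *On conjugate functions*, Doklady Akademii Nauk SSSR, 62 (1948), pp. 157–160.

[2] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Mathematical Programming, 184 (2020), pp. 71–120.

[3] B. Goujaud, A. Taylor, and A. Dieuleveut, *Optimal first-order methods for convex functions with a quadratic upper bound*, arXiv:2205.15033.

[4] E. Hairer, C. Lubich, and M. Schlichte, *Fast numerical solution of nonlinear Volterra convolution equations*, SIAM Journal on Scientific and Statistical Computing, 6 (1985), pp. 532–541.

[5] H. Helson and G. Szegő, *A problem in prediction theory*, Annali di Matematica Pura ed Applicata, 51 (1960), pp. 107–138.

[6] G. Kornowski and O. Shamir, *The oracle complexity of simplex-based matrix games*, arXiv:2412.06990.

[7] L. Lessard, B. Recht, and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM Journal on Optimization, 26 (2016), pp. 57–95.

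[8] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, John Wiley & Sons, New York, NY, 1983.

[9] Yu. Nesterov, *Unconstrained convex minimization in relative scale*, Mathematics of Operations Research, 34 (2009), pp. 180–193.

[10] M. Patriksson and J. Petersson, *A subgradient method for contact structural optimization*, in Complementarity and Variational Problems: State of the Art, M. C. Ferris and J.-S. Pang, eds., SIAM, Philadelphia, PA, 1997.

[11] J. Petersson and M. Patriksson, *Topology optimization of sheets in contact by a subgradient method*, International Journal for Numerical Methods in Engineering, 40 (1997), pp. 1295–1321.

[12] P. Richtárik, *Improved algorithms for convex minimization in relative scale*, SIAM Journal on Optimization, 21 (2011), pp. 1141–1167.

[13] D. Yarotsky, *Corner gradient descent*, arXiv:2504.12519.
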